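\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\lrbr}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\ggl}{\bm\lambda}
\newcommand{\Ab}{\mathsf A}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\ZZ}{\mathcal Z}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\adj}{adj}
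\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Benders decomposition captures the tractable sparsity\\ patterns of nonconvex all-quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benders decomposition replaces parts of an optimization problem by underestimators of their optimal value functions, in the hope that the whole problem becomes as easy as its parts. We determine when this hope is justified for nonconvex quadratically constrained quadratic problems (QCQPs). Fix variables one at a time, separately in each connected part, until every part has few constraints. It may still have any number of variables. The number of rounds and the sizes of the interfaces give two parameters of the sparsity pattern, its Benders depth and its Benders width. For bounded depth we decide feasibility exactly and compute the global optimum in time polynomial in the input length and in the number of digits required. In particular, a two-stage QCQP with a fixed number of linking variables and arbitrarily many blocks is solvable in polynomial time if each block has few variables or few constraints. No regularity or recourse assumption is needed. The algorithm rests on piecewise rational underestimators of polynomial size, which reproduce the domain of an optimal value function exactly and its values to exponential accuracy. We also prove the converse. Unless $\mathrm P=\mathrm{NP}$, QCQPs over a minor-closed class of patterns, with variables of any fixed dimension $p\ge2$ at the vertices, are solvable in polynomial time if and only if the depth is bounded, and have an approximation scheme if and only if the width is bounded.
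\end{abstract}

\section{Introduction}

Decomposition methods are designed for problems such as
\begin{align}\label{eqn:TwoStage}
\inf_{\x\in\R^{n_x}}\lrbr{f_0(\x)+\sum_{i=1}^S\phi_i(\x)\colon \x\in\FF_0},
\end{align}
in which every $\phi_i$ is an optimal value function
\begin{align}\label{eqn:Value}
\phi(\x)\coloneqq\inf_{\y\in\R^{n_y}}\lrbr{q(\x,\y)\colon(\x,\y)\in\FF}.
\end{align}
We study the all-quadratic case, where $f_0$, $q$ and the constraints that describe $\FF_0$ and $\FF$ are arbitrary quadratic functions. Then $\phi$ may be nonconvex and discontinuous, and its domain may be disconnected or have empty interior.

Gabl and Bomze~\cite{GB} showed that copositive duality yields, in the limit, all quadratic underestimators of such a function. Their aim was a Benders method which turns the ability to solve the blocks~\eqref{eqn:Value} into the ability to solve a large QCQP. They left open how to find useful underestimators efficiently and what these can achieve in global optimization. We take up the question behind this aim: \emph{for which nonconvex QCQPs does decomposition give a polynomial-time algorithm, and is there any other way to profit from sparsity?}

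Two obstacles appear already in~\eqref{eqn:TwoStage} with $n_x=n_y=1$. A sum of $S$ value functions can have algebraic degree $2^S$, so exact elimination is too expensive. Quadratic cuts avoid this growth, but exponentially many of them may be needed in terms of the number of digits required (Example~\ref{exmp:Cuts}). Our results are as follows.
\begin{itemize}
\item We construct piecewise rational underestimators which have the same domain as $\phi$, have error at most $\eps$, and have size polynomial in $\log(1/\eps)$. Any number of them can be added in polynomial time, and the construction can be nested (Theorems~\ref{thm:Model} and~\ref{thm:Nested}).
\item We solve every QCQP of bounded \emph{Benders depth} in polynomial time, given a bound on the norm of a solution (Theorem~\ref{thm:Algorithm}). This covers~\eqref{eqn:TwoStage} for fixed $n_x$ and arbitrary $S$ when each block has a bounded number of variables \emph{or} a bounded number of constraints. Feasibility is decided exactly, and the error refers to the true optimal value.
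\item We show that large Benders depth forces one of three explicit patterns, and we do the same for the smaller parameter \emph{Benders width} (Theorems~\ref{thm:Depth} and~\ref{thm:Width}).
\item All these patterns are hard. This classifies the minor-closed classes of sparsity patterns (Theorem~\ref{thm:Main}): bounded depth is equivalent to solvability in time polynomial in $\log(1/\eps)$, and bounded width to approximability in time polynomial in $1/\eps$, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\subsection{Relation to prior work}

Two classes of general nonconvex QCQPs have long been known to be tractable: those with a fixed number of variables~\cite{BPR,Ren}, and those with a fixed number of constraints, by work of Barvinok~\cite{Bar}, Grigoriev and Pasechnik~\cite{GP} and Bienstock~\cite{Bie}. Both have bounded Benders depth. In Section~\ref{sec:Few} we use the diagonal perturbation of~\cite{GP} in a parametric setting.

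The closest result on~\eqref{eqn:TwoStage} is due to Del Pia~\cite{DP}, who solves two-stage mixed-integer quadratic programs exactly in polynomial time when the number of linking variables and the block size are fixed. The constraints there are linear. We allow quadratic constraints and blocks of unbounded size, but no general integer variables. For box-constrained quadratic programs, Del Pia and Khajavirad~\cite{DK} give a polynomial algorithm on forests and prove hardness at treewidth two. Zhong, Cui and Nie~\cite{ZCN} approach nonconvex two-stage problems through polynomial underestimators. Vigneron~\cite{Vig} minimizes sums of algebraic functions of constant complexity in time polynomial in $1/\eps$.

Bienstock and Mu\~noz~\cite{BM} approximate polynomial problems of bounded treewidth in time polynomial in $1/\eps$, and note that subset sum prevents a dependence on $\log(1/\eps)$. Our scheme for bounded width is a simple combination of such a discretization with a solver for few constraints. Faenza, Mu\~noz and Pokutta~\cite{FMP} prove a converse for the intersection graph of the variables. That graph does not record the number of constraints, so it cannot detect the class of~\cite{Bar,Bie,GP}. Our patterns do record it. The resulting parameters are relatives of elimination distance~\cite{BD} and $\mathcal H$-treewidth~\cite{EGHK}, and the converse for width uses the rooted grid theorem~\cite{HLMR,MSW}.

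That rational functions resolve algebraic singularities quickly goes back to Newman~\cite{New}. Analytic parametrizations of semialgebraic sets with polynomial dependence on the degree were found by Binyamini and Novikov~\cite{BN}. We need a Turing algorithm for polynomials of growing degree, and obtain one from a quantitative complex version of Thom's encoding of roots by derivatives~\cite{CR}.

\section{Preliminaries, definitions, and notation}

Vectors are set in boldface and matrices in sans-serif type. We put $\irg ij\coloneqq\{i,\dots,j\}$. The norm of a vector is Euclidean, and the norm $\|P\|$ of a univariate polynomial is the largest modulus of its coefficients. For $\psi\colon\R^d\to\R\cup\{\infty\}$ we write $\dom\psi\coloneqq\{\x\colon\psi(\x)<\infty\}$. Note that $\psi-\eps\le\widehat\psi\le\psi$ implies $\dom\widehat\psi=\dom\psi$. All input data are rational, tolerances lie in $(0,1]$, and running times refer to the Turing model. ``Polynomial time'' means polynomial in the bit length of the input, and thus in $\log(1/\eps)$.

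\subsection{Real algebraic prerequisites}

Polynomials are encoded by listing all their coefficients. If the total number of variables is fixed, the following tasks take polynomial time, see~\cite[Chapters 8, 13 and 14]{BPR} and~\cite{Ren}:
\begin{enumerate}
\item[(R1)] eliminating the quantifiers from a first-order formula over the reals;
\item[(R2)] listing all sign vectors that a given list of polynomials attains;
\item[(R3)] computing products and determinants of matrices with polynomial entries.
\end{enumerate}
A \emph{description} of $\psi\colon\R^d\to\R\cup\{\infty\}$ is a quantifier-free formula for its graph over $\dom\psi$. A \emph{rational model} is a list of disjoint sets $\Omega_j\subseteq\R^d$, given by quantifier-free formulas, and of quotients $r_j$ of polynomials whose denominators do not vanish on $\Omega_j$. It stands for the function that equals $r_j$ on $\Omega_j$ and $\infty$ outside all $\Omega_j$.

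\subsection{Sparsity patterns and their decompositions}

We consider QCQPs
\begin{align}\label{eqn:QCQP}
v^*\coloneqq\inf_{\z}\lrbr{q_0(\z)\colon q_c(\z)\le0,\ c\in\CC_\le,\quad q_c(\z)=0,\ c\in\CC_=}.
\end{align}
A \emph{pattern} is a simple graph $G$ whose vertices are divided into \emph{variables} $\VV$ and \emph{constraints} $\CC$, no two constraints being adjacent. Fix an integer $p\ge1$. Problem~\eqref{eqn:QCQP} \emph{conforms} to $G$ if $\CC=\CC_\le\cup\CC_=$, if $\z$ consists of vectors $\z_v$, $v\in\VV$, of dimension at most $p$, and if
\begin{itemize}
\item $q_c$ depends only on those $\z_v$ for which $v$ is adjacent to $c$, and
\item $q_0$ contains a product of entries of $\z_u$ and $\z_v$, $u\ne v$, only if $u$ and $v$ are adjacent.
\end{itemize}
A \emph{minor} of $G$ arises by deleting vertices, deleting edges and contracting edges, where the vertex created by a contraction is a variable. Examples of minor-closed classes are the patterns with at most $m$ constraints, those with at most $n$ variables, forests, and planar patterns.

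A \emph{Benders decomposition} of $G$ is a rooted forest whose nodes are connected induced subgraphs of $G$. The roots are the components of $G$. A node $H$ is either \emph{terminal}, or it has a designated variable $v_H\in H$ and its children are the components of $H-v_H$. Let $\XX_H$ be the set of variables designated at the proper ancestors of $H$, and let $N(H)\subseteq\XX_H$ be the set of vertices outside $H$ that have a neighbor in $H$. Suppose that every terminal node has at most $k$ constraints. Then we say that the decomposition has
\begin{align*}
\text{\emph{depth} at most }k\ \text{ if }|\XX_H|\le k\text{ for all }H,\qquad
\text{\emph{width} at most }k\ \text{ if }|N(H)|\le k\text{ for all }H.
\end{align*}
The least possible values of $k$ are the \emph{Benders depth} $\bd(G)$ and the \emph{Benders width} $\bw(G)\le\bd(G)$. We stress that a terminal node may contain any number of variables, with arbitrary interactions. The \emph{block} of a node $H$ is the vector of all its variables if $H$ is terminal, and $\z_{v_H}$ otherwise. The blocks partition $\z$.

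\begin{prop}\label{prop:Basic}
The number $\bd(G)$ is the maximum of $\bd$ over the components of $G$. We have $\bd(G)\le|\CC|$, and $\bd(G)\le|\XX|+\bd(G-\XX)$ for $\XX\subseteq\VV$. For fixed $k$, a decomposition of depth or of width at most $k$ can be found in polynomial time if it exists.
\end{prop}
\begin{proof}
The first statement is clear. For the inequalities, make all roots terminal, or designate the members of $\XX$ first. Finally, a connected $H$ is a component of $G-N(H)$, so only polynomially many have $|N(H)|\le k$. Process these by increasing size. Put $h(H)=0$ if $H$ has at most $k$ constraints. Otherwise put $h(H)=1+\min_v\max_{H'}h(H')$, where $v$ runs over the variables of $H$ and $H'$ over the components of $H-v$, and where $h(H')=\infty$ if $|N(H')|>k$. The width is at most $k$ exactly if $h<\infty$ on the components of $G$, and the depth is at most $k$ exactly if $h\le k$ on them.
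\end{proof}

\subsection{Main assumption}

\begin{asm}\label{asm:R}
The input contains an integer $R\ge1$ such that~\eqref{eqn:QCQP}, if feasible, has an optimal solution of norm at most $R$.
\end{asm}

To \emph{solve}~\eqref{eqn:QCQP} with tolerance $\eps$ means to decide exactly whether it is feasible and, if so, to return rational $\bar v$ and $\bar\z$ such that
\begin{align*}
v^*-\eps\le\bar v\le v^*,\qquad\text{and}\qquad\|\z-\bar\z\|\le\eps\ \text{ for some feasible $\z$ with }q_0(\z)\le v^*+\eps.
\end{align*}
An \emph{approximation scheme} achieves less. It either reports correctly that the problem is infeasible, or returns a rational $\z$ with $q_0(\z)\le v^*+\eps$ that violates no constraint by more than $\eps$. It may take time polynomial in the bit length and in $MR/\eps$, where $M\ge1$ bounds the moduli of all coefficients.

\section{Underestimators based on rational functions}

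We first explain why quadratic underestimators do not suffice.

\begin{exmp}\label{exmp:Cuts}
Minimizing $\pm xy$ subject to $y=x^2$ and $0\le x\le1$ gives the value functions $\phi_1(x)=x^3$ and $\phi_2(x)=-x^3$, whose sum is zero. Suppose that underestimators $\widehat\phi_i\le\phi_i$ certify the bound $\widehat\phi_1+\widehat\phi_2\ge-\eps$. Then $\widehat\phi_1\ge\phi_1-\eps$. If $\widehat\phi_1$ is a maximum of $K$ quadratic functions, then $[0,1]$ is covered by $K$ sets on each of which a monic cubic has modulus at most $\eps$. Every point of such a set is within $\eps^{1/3}$ of one of the three roots. Hence $K\ge\eps^{-1/3}/6$.
\end{exmp}

\subsection{Approximating roots via their derivatives}

The values of a semialgebraic function are roots of polynomials whose coefficients depend on $\x$. We will approximate these roots by rational functions of $\x$, uniformly up to and including the points where roots collide. The first step shows that the rough sizes of the derivatives distinguish a root from all other complex roots.

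\begin{prop}\label{prop:Thom}
Let $t\ne z$ be complex roots of a nonzero polynomial $P$ of degree at most $D$, with $|z-t|\le6$. Then there is $j\in\irg1D$ such that
\begin{align*}
|P^{(j)}(z)-P^{(j)}(t)|\ge\tfrac14\max\lrbr{|P^{(j)}(t)|,\ 6^{-D}|P'(t)|}.
\end{align*}
\end{prop}
\begin{proof}
Put $h=z-t$ and $\mu=\max_i|P^{(i)}(t)h^i|>0$. Since $P(t)=0$, the maximum is attained at some index $j+1\ge1$. By Taylor's formula,
\begin{align*}
|h|^j\,|P^{(j)}(z)-P^{(j)}(t)|=\Big|\sum_{l\ge1}\frac{P^{(j+l)}(t)h^{j+l}}{l!}\Big|\ge\mu\Big(1-\sum_{l\ge2}\frac1{l!}\Big)=(3-e)\mu>\frac\mu4.
\end{align*}
As $P(z)=P(t)$, we must have $j\ge1$. It remains to note that $\mu|h|^{-j}$ is at least $|P^{(j)}(t)|$, and at least $|P'(t)||h|^{1-j}\ge6^{-D}|P'(t)|$.
\end{proof}

The second step replaces a root in a tight cluster by a well-conditioned root of a derivative.

\begin{prop}\label{prop:Cluster}
Let $t\in[-1,1]$ be a root of a nonzero real polynomial $P$ of degree at most $D$, and put $\gamma\coloneqq(16^{-D}\eps)^D/6$. Then for some $k\in\irg1D$ the polynomial $Q=P^{(k-1)}$ has a real root $t'$ with $|t'-t|\le\eps$ and $|Q'(t')|\ge\gamma\|Q\|>0$.
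\end{prop}
\begin{proof}
Put $a_i=P^{(i)}(t)$. The largest index maximizing $|a_i|\rho^i$ lies in $\irg1D$ and is nondecreasing in $\rho>0$. It therefore takes the same value $k$ at two consecutive numbers among $16^{-l}\eps$, $l\in\irg0D$. Write these as $4\rho$ and $\rho/4$. Then $16^{-D}\eps\le\rho\le\eps$, $a_k\ne0$, and
\begin{align*}
|a_{k-1}|\le\tfrac\rho4|a_k|,\qquad|a_{k+l}|\le(4\rho)^{-l}|a_k|\quad\text{for }l\ge0.
\end{align*}
For $|h|\le\rho$ we get $|Q'(t+h)-a_k|\le(e^{1/4}-1)|a_k|\le|a_k|/2$. Since $Q(t)=a_{k-1}$, there is a real root $t'$ of $Q$ with $|t'-t|\le\rho/2$, and $|Q'(t')|\ge|a_k|/2$. All derivatives of $Q$ at $t$, including $Q(t)$, are bounded by $\rho^{-D}|a_k|$. As $|t|\le1$, those at $0$ are bounded by $e\rho^{-D}|a_k|$, and so is $\|Q\|$. The claim follows.
\end{proof}

The rough sizes of $D$ derivatives admit exponentially many combinations. However, only polynomially many of them occur in a family with a fixed number of parameters. For each of these we now construct a rational function that filters out the corresponding root.

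\begin{prop}\label{prop:List}
Fix $d$. Given $P\in\Q[x_1,\dots,x_d,s]$ and $\eps$, one can compute in polynomial time a list of quotients of polynomials in $\x$ with the following property. Whenever $P(\x,\cdot)$ is not the zero polynomial and $t\in[-1,1]$ is one of its roots, some member $r$ of the list is defined at $\x$ and satisfies $|r(\x)-t|\le2\eps$.
\end{prop}
\begin{proof}
Let $D\ge1$ bound the degree of $P$ in $s$. All derivatives below are taken with respect to $s$. By Proposition~\ref{prop:Cluster} it suffices to treat each $Q=P^{(k-1)}=\sum_iQ_i(\x)s^i$, and to approximate within $\eps$ its roots $t\in[-2,2]$ with $|Q'(\x,t)|\ge\gamma\|Q(\x,\cdot)\|>0$. We run through all possibilities for the degree $n\ge1$ of $Q(\x,\cdot)$ and for the index $\nu$ of a coefficient of largest modulus, and put
\begin{align*}
F(\x,s)\coloneqq\sum_{i=0}^n\frac{Q_i(\x)}{Q_\nu(\x)}s^i.
\end{align*}
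Consider a pair $(\x,t)$ for which these choices are correct, and drop $\x$ from the notation. Then $F$ has degree $n$, $F(t)=0$, $|F'(t)|\ge\gamma$, and $|F^{(j)}(t)|\le(D+1)!\,2^D$ for all $j$.

\emph{Rounding the derivatives.} Put $\delta=6^{-D}\gamma$. Let $\Gamma$ consist of $0$ and the numbers $\pm\frac\delta{16}(\frac{17}{16})^l$, $l=0,1,\dots$, up to the first pair that exceeds $(D+1)!\,2^D$ in modulus. This set has polynomial size. For $j\in\irg1D$ let $c_j$ be $F^{(j)}(t)$ rounded towards zero to $\Gamma$, and put $\mu_j=\max\{|c_j|,\delta\}$. Then $|F^{(j)}(t)-c_j|\le\mu_j/16$. The vector $\mathbf c=(c_1,\dots,c_D)$ is determined by the signs at $(\x,t)$ of the polynomials $Q_\nu$ and $Q_\nu\cdot(F^{(j)}-g)$, where $j\in\irg1D$ and $g\in\Gamma$. By (R2) we can compute in polynomial time a list that contains all vectors $\mathbf c$ that occur. We run through this list as well.

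\emph{A filter.} Define
\begin{align*}
u_0(s)\coloneqq s/4,\qquad u_j(s)\coloneqq8\big(F^{(j)}(s)-c_j\big)/\mu_j,\quad j\in\irg1D.
\end{align*}
Then $|u_j(t)|\le1/2$ for all $j$. Let $z\ne t$ be a complex root of $F$. If $|z|<4$, Proposition~\ref{prop:Thom} gives a $j$ with $|u_j(z)-u_j(t)|\ge2$. Hence in all cases
\begin{align}\label{eqn:Filter}
\max_j|u_j(z)|\ge\max\{1,|z|/4\}.
\end{align}
Let $E=(D+1)(1+D^2)^D$, let $m$ be the least integer with $2^m\ge12DE^2/\eps$, and put
\begin{align*}
U(s)\coloneqq\sum_{j=0}^D\lambda^ju_j(s)^m,\qquad\lambda\in\irg1{D^2}.
\end{align*}
By Lagrange interpolation, a complex polynomial $g$ of degree at most $D$ satisfies $|g(\lambda)|<\|g\|/E$ for at most $D$ integers $\lambda\in\irg1{D^2}$. We apply this to $U(z)$, viewed as a polynomial in $\lambda$, for each of the at most $D-1$ roots $z\ne t$. By~\eqref{eqn:Filter} there is a $\lambda$ for which
\begin{align}\label{eqn:U}
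|U(t)|\le2^{-m}E\qquad\text{and}\qquad|U(z)|\ge\max\{1,|z|/4\}/E\quad\text{for all roots }z\ne t.
\end{align}
We run through all $\lambda$, too.

\emph{The rational function.} Let $\mathsf C$ be the companion matrix of $F$ divided by its leading coefficient, and put
\begin{align*}
r\coloneqq\frac{\Tr\big(\mathsf C\adj U(\mathsf C)\big)}{\Tr\big(\adj U(\mathsf C)\big)},
\end{align*}
where $\adj$ is the adjugate. After multiplication by a power of $Q_nQ_\nu$, numerator and denominator are polynomials in $\x$ of polynomial degree, computable by (R3). Let $z_1=t,z_2,\dots,z_n$ be the roots of $F$ with multiplicity; $t$ occurs once. Triangularizing $\mathsf C$ shows that
\begin{align*}
r=\frac{\sum_iz_iw_i}{\sum_iw_i},\qquad w_i=\prod_{l\ne i}U(z_l).
\end{align*}
By~\eqref{eqn:U} we have $w_1\ne0$. For $i\ge2$ we have $w_i/w_1=U(t)/U(z_i)$ and $|z_i-t|\le6\max\{1,|z_i|/4\}$, so that
\begin{align*}
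|w_i/w_1|\le2^{-m}E^2,\qquad|z_i-t|\,|w_i/w_1|\le6\cdot2^{-m}E^2.
\end{align*}
Thus $|\sum_iw_i|\ge|w_1|/2$, and $|r-t|\le12DE^22^{-m}\le\eps$. The list consists of the quotients $r$ for all choices of $(k,n,\nu,\mathbf c,\lambda)$, omitting those in which a denominator vanishes identically.
\end{proof}

\begin{thm}\label{thm:Model}
For fixed $d$, the following tasks take polynomial time.
\begin{enumerate}
\item Given a description of $\psi\colon\R^d\to\R\cup\{\infty\}$, a bound for $|\psi|$ on $\dom\psi$, and $\eps$, compute a rational model $\widehat\psi$ with $\psi-\eps\le\widehat\psi\le\psi$.
\item Given any number of rational models on $\R^d$, compute a rational model of their sum.
\end{enumerate}
\end{thm}
\begin{proof}
For 1., scale so that $|\psi|\le1$ on $\dom\psi$. Let $\x\in\dom\psi$. Then $\psi(\x)$ is a root of some polynomial $P(\x,\cdot)\not\equiv0$ of the description, since otherwise the formula would hold on an interval around $\psi(\x)$. Apply Proposition~\ref{prop:List} with tolerance $\eps/4$ to all these polynomials, and let $r_1,\dots,r_J$ be the combined list. Let $\Omega_j$ be the set of $\x\in\dom\psi$ for which $j$ is the first index such that $r_j(\x)$ is defined and within $\eps/2$ of $\psi(\x)$. These sets partition $\dom\psi$, and (R1) yields formulas for them. Take $\widehat\psi=r_j-\eps/2$ on $\Omega_j$.

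For 2., use (R2) to list the sign vectors of all polynomials that occur in the formulas for the pieces. On the set where a given sign vector is attained, every summand is either $\infty$ or a single known quotient. If all are finite, bring them to a common denominator. Degrees add in this step, so the result has polynomial size.
\end{proof}

\subsection{Exact value functions via few multipliers}\label{sec:Few}

Terminal nodes may have many variables, so (R1) does not apply to them directly. Following~\cite{GP}, we perturb the problem so that the multipliers determine all but a few coordinates of a minimizer.

\begin{prop}\label{prop:Few}
Fix $d$ and $m$. Let $q_0,\dots,q_m$ be quadratic functions on $\R^d\times\R^n$, where $q_m\le0$ confines $\y$ to a ball. Then a description of
\begin{align*}
\psi(\x)\coloneqq\inf_{\y\in\R^n}\lrbr{q_0(\x,\y)\colon q_i(\x,\y)\le0,\ i\in\irg1m}
\end{align*}
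can be computed in polynomial time.
\end{prop}
\begin{proof}
Write $q_i=\y\T\mathsf H_i\y+2\mathbf h_i(\x)\T\y+g_i(\x)$ with symmetric $\mathsf H_i$. Let $\mathsf D$ be the diagonal matrix with entries $1,\dots,n$, and put
\begin{align*}
q_i^\eta\coloneqq q_i-\eta\,\y\T\mathsf D^i\y,\qquad\mathsf H(\ggl,\eta)\coloneqq\sum_{i=0}^m\lambda_i(\mathsf H_i-\eta\mathsf D^i).
\end{align*}
For $0<\eta\le1/(2n^m)$ we have $q_i^\eta\le q_i$, and $q_m^\eta\le0$ confines $\y$ to a compact set independent of $\eta$.

We claim that for all but finitely many $\eta$, the matrix $\mathsf H(\ggl,\eta)$ has corank at most $m$ for every nonzero $\ggl$. The pairs $((\alpha:\eta),\ggl)$ for which $\sum_i\lambda_i(\alpha\mathsf H_i-\eta\mathsf D^i)$ has larger corank form a Zariski closed subset of the product of complex projective spaces $\mathbb P^1\times\mathbb P^m$. Its projection to $\mathbb P^1$ is Zariski closed. It misses $(0:1)$, because a nonzero polynomial $\sum_i\lambda_ij^i$ vanishes for at most $m$ values of $j$. So the projection is finite, as claimed.

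For $I\subseteq\irg1n$ with $|I|\le m$, let $\Delta_I(\ggl,\eta)$ be the principal minor of $\mathsf H(\ggl,\eta)$ on the complement of $I$, the empty minor being $1$. If $\Delta_I\ne0$, the rows outside $I$ of the system
\begin{align}\label{eqn:FJ}
\mathsf H(\ggl,\eta)\y+\sum_{i=0}^m\lambda_i\mathbf h_i(\x)=\mathbf o
\end{align}
determine $\y$ from its coordinates in $I$. Store these coordinates in $\w\in\R^m$ and call the solution $\y^I(\x,\ggl,\eta,\w)$. By Cramer's rule and (R3), its entries are computable quotients with denominator $\Delta_I$. We assert that $\psi(\x)\le t$ holds if and only if
\begin{align}\label{eqn:Formula}
\forall\eta_0>0\ \ \exists\eta\in(0,\eta_0),\,\ggl,\,\w\colon\quad\bigvee_{|I|\le m}\Big[\Delta_I\ne0\ \wedge\ q_0^\eta(\x,\y^I)\le t\ \wedge\bigwedge_{i=1}^mq_i^\eta(\x,\y^I)\le0\Big].
\end{align}
If~\eqref{eqn:Formula} holds, the points $\y^I$ accumulate, as $\eta\to0$, at a feasible point with objective value at most $t$. Conversely, let $\psi(\x)\le t$ and let $\eta>0$ be small and not exceptional. The perturbed problem has a minimizer $\y$, of value at most $t$. By the Fritz John conditions, it satisfies~\eqref{eqn:FJ} for some nonzero $\ggl$. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. Hence $\Delta_I\ne0$ for some $|I|\le m$, and $\y=\y^I$ for a suitable $\w$. This proves the assertion.

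After multiplication by $\Delta_I^2$, formula~\eqref{eqn:Formula} has polynomial length and a fixed number of variables. The graph of $\psi$ consists of the least admissible $t$ for each $\x$, so (R1) yields a description.
\end{proof}

\subsection{Global solutions via nested underestimation}

\begin{thm}\label{thm:Nested}
Fix $n_x$, $p$ and $k$. Suppose that the QCQP in~\eqref{eqn:Value} conforms for every $\x$ to a pattern $G$ with a given decomposition of depth at most $k$. Confine $\x$ and every block to a given ball, and let $\phi$ be the resulting optimal value function. Then a rational model $\widehat\phi$ with $\phi-\eps\le\widehat\phi\le\phi$ can be computed in polynomial time.
\end{thm}
\begin{proof}
For a node $H$, let $\x_H$ consist of $\x$ and the vectors $\z_v$, $v\in\XX_H$. Its dimension is at most $n_x+pk$. Let $\phi_H(\x_H)$ be the minimum of the sum of those monomials of the objective which involve a variable of $H$. The minimum is taken over the variables of $H$, subject to their balls and to the constraints in $H$. We set $\phi_H=\infty$ if a part of $\x_H$ lies outside its ball. The finite values of all $\phi_H$ have a common, easily computed bound of polynomial bit length. If $H$ is not terminal, then its children are pairwise nonadjacent and partition its constraints. Therefore, for $\x_H$ inside its balls,
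\begin{align}\label{eqn:Recursion}
\phi_H(\x_H)=\inf_{\z\in\BB_H}\Big\{f_H(\x_H,\z)+\sum_{H'\text{ child of }H}\phi_{H'}(\x_H,\z)\Big\}.
\end{align}
Here $\BB_H$ is the ball for $\z_{v_H}$, and $f_H$ collects the monomials that involve $\z_{v_H}$ and no other variable of $H$.

The decomposition has at most $|\VV|+|\CC|$ nodes. Put $\delta=\eps/(|\VV|+|\CC|)$, and let $n_H$ count $H$ and its descendants. From the bottom up, we compute rational models with
\begin{align*}
\phi_H-n_H\delta\le\widehat\phi_H\le\phi_H.
\end{align*}
A terminal node has at most $2k+1$ inequalities, including its ball. So Proposition~\ref{prop:Few} yields a description of $\phi_H$, which is trivial if $H$ has no variables. We then apply Theorem~\ref{thm:Model}.1 with tolerance $\delta$. At any other node, we add the models of the children by Theorem~\ref{thm:Model}.2 and insert the sum into~\eqref{eqn:Recursion}. The resulting infimum lies between $\phi_H-(n_H-1)\delta$ and $\phi_H$. Whether or not it is attained, its graph is given by a first-order formula in a fixed number of variables. So (R1) yields a description, and we apply Theorem~\ref{thm:Model}.1 again.

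The work at a node is polynomial in the input length and in the total size of the models of its children. There are at most $k+1$ levels, so the total work is polynomial. Finally, add the models of the roots and the monomials that involve $\x$ alone.
\end{proof}

If $\FF$ is compact, as in~\cite{GB}, then large balls are redundant and the theorem applies to~\eqref{eqn:Value} itself.

\begin{thm}\label{thm:Algorithm}
Fix $p$ and $k$. Consider problems~\eqref{eqn:QCQP} that satisfy Assumption~\ref{asm:R} and conform to a given pattern $G$.
\begin{enumerate}
\item Those with $\bd(G)\le k$ can be solved in polynomial time.
\item Those with $\bw(G)\le k$ have an approximation scheme.
\end{enumerate}
\end{thm}
\begin{proof}
Let $n$ be the dimension of $\z$, and find a decomposition by Proposition~\ref{prop:Basic}.

We start with 1. Confining every block to the ball of radius $R$ around the origin does not change $v^*$. Theorem~\ref{thm:Nested} with $n_x=0$ now decides feasibility and yields $\bar v$.

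To find $\bar\z$ we shrink the balls. If $\|\w\|\le\rho$, there is a signed unit coordinate vector $\mathbf e$ with $\mathbf e\T\w\ge\|\w\|/n$, and then
\begin{align*}
\Big\|\w-\frac\rho{2n}\mathbf e\Big\|^2\le\|\w\|^2-\frac{\rho\|\w\|}{n^2}+\frac{\rho^2}{4n^2}\le\rho^2\Big(1-\frac3{4n^2}\Big)\le\rho^2\Big(1-\frac1{4n^2}\Big)^2.
\end{align*}
So the ball of a block is covered by at most $2n$ balls whose radii are smaller by the factor $1-1/(4n^2)$. Replace it by each of these in turn, apply Theorem~\ref{thm:Nested} with tolerance $\delta$, and keep the ball with the least lower bound. The confined problem stays feasible, and its optimal value rises by at most $\delta$. After a number $T=O(n^3\log(2nR/\eps))$ of such steps, which is known in advance, all radii are at most $\eps/n$. Centers and radii keep polynomial bit length. We choose $\delta=\eps/T$ and let $\bar\z$ consist of the final centers.

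We turn to 2. On the box $[-R-1,R+1]^n$, the constraints and all partial sums of the objective have a common Lipschitz constant $\Lambda=O(n^2MR)$, $\Lambda\ge1$, for the maximum norm. Restrict all coordinates of designated variables to the multiples of $\eps/(3\Lambda)$ in $[-R,R]$. Confine the terminal blocks to the ball of radius $R$, and relax all constraints by $\eps/3$. Rounding an optimal solution shows that the new problem has value at most $v^*+\eps/3$.

For a terminal node $H$ and a grid assignment to $N(H)$, we obtain a QCQP with at most $2k+1$ constraints. Solve it by part 1 with tolerance $\delta=\eps/(6n\Lambda)$. If it is feasible, the returned point violates the relaxed constraints by at most $\Lambda\delta$, and its cost exceeds the optimum by at most $2\Lambda\delta$. Record this cost. In~\eqref{eqn:Recursion} only the variables in $N(H)\cup\{v_H\}$ occur, and they have polynomially many grid assignments. So we can evaluate the recursion on the grid by enumeration. If the result is $\infty$, then~\eqref{eqn:QCQP} is infeasible. Otherwise backtracking gives a point with violations at most $\eps$ and objective value at most $v^*+\eps/3+2n\Lambda\delta\le v^*+\eps$.
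\end{proof}

\begin{rem}
Exact comparison of $v^*$ with a rational number contains the sum-of-square-roots problem already at depth one, as $\min\{-\sum_iy_i\colon y_i^2\le a_i\}$ shows. No polynomial-time algorithm is known for that problem, which is why we allow a tolerance in the objective.
\end{rem}

\section{Obstructions to decomposition}

For $n\ge2$ we define five patterns of order $n$, with constraints $c_i$ and variables $v_i$.
\begin{itemize}
\item The \emph{star} has the edges $c_0v_i$ and $v_ic_i$ for $i\in\irg1n$.
\item The \emph{chain} is the path $c_0v_1c_1v_2\dots v_nc_n$.
\item The \emph{comb} is the path $v_1\dots v_n$ together with the edges $v_ic_i$ for $i\in\irg1n$.
\item The \emph{thick chain} arises from the chain by replacing each $v_i$ with $n$ variables, all adjacent to $c_{i-1}$ and $c_i$.
\item The \emph{rooted grid} is an $n\times n$ grid of variables with a pendant constraint at each vertex of the first row.
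\end{itemize}
In each family, the members of smaller order are minors of those of larger order.

\subsection{Isolating a constraint}

A decomposition may delete variables only. The next proposition is a substitute for deleting a constraint.

\begin{prop}\label{prop:Isolate}
Suppose that neither the star nor the thick chain of order $n$ is a minor of $G$, and put $K\coloneqq2n^{n+2}$. Then for every constraint $w$ there is a set $\XX$ of at most $K$ variables such that the component of $w$ in $G-\XX$ has at most $K$ constraints.
\end{prop}
\begin{proof}
A \emph{link} is a path between two distinct constraints all of whose inner vertices are variables. As the star is excluded, no constraint $u$ is joined to $n$ other constraints by paths that share only $u$. By Menger's theorem, there is a set $\ZZ_u\not\ni u$ of fewer than $n$ vertices that meets every link starting at $u$.

We construct increasing sets of constraints $\WW_i$ and of variables $\XX_i$, beginning with $\WW_0=\{w\}$ and $\XX_{-1}=\emptyset$. Given $\WW_i$, let $\XX_i$ initially consist of $\XX_{i-1}$ and the variables in the sets $\ZZ_u$, $u\in\WW_i$. A link from $u\in\WW_i$ that avoids $\XX_i$ must end in $\ZZ_u$. So at most $(n-1)|\WW_i|$ pairs $u\in\WW_i$, $u'\notin\WW_i$ are linked in $G-\XX_i$. As long as some such pair is linked in $G-\XX_i$, but not by $n$ links with disjoint interiors, Menger's theorem provides fewer than $n$ variables that destroy all its links, and we add them to $\XX_i$. When this stops, let $\WW_{i+1}$ consist of $\WW_i$ and all constraints that are linked to $\WW_i$ in $G-\XX_i$.

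We have $|\WW_i|\le n^i$ and $|\XX_i\setminus\XX_{i-1}|\le2n^{i+2}$. If $\WW_{i+1}=\WW_i$ for some $i<n$, then the component of $w$ in $G-\XX_i$ has all its constraints in $\WW_i$, and we are done.

Otherwise pick $w_n\in\WW_n\setminus\WW_{n-1}$. Any $w_i\in\WW_i\setminus\WW_{i-1}$ is joined to some $w_{i-1}\in\WW_{i-1}$ by $n$ links in $G-\XX_{i-1}$ with disjoint interiors. For $i\ge2$ we have $w_{i-1}\notin\WW_{i-2}$, because these links also avoid $\XX_{i-2}$. This gives distinct constraints $w_0,\dots,w_n$ and $n$ bundles of links. If the bundles with indices $i<j$ shared a variable, then $w_{i-1}$ and $w_j$ would be linked in $G-\XX_{i-1}$, contradicting $w_j\notin\WW_i$. Contracting the interiors of the links thus yields the thick chain of order $n$, which is excluded.
\end{proof}

\subsection{Patterns of large depth}

\begin{thm}\label{thm:Depth}
If the star, the chain and the comb of order $n$ are not minors of $G$, then $\bd(G)$ is bounded by a function of $n$.
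\end{thm}
\begin{proof}
The thick chain contains the chain, so Proposition~\ref{prop:Isolate} applies to all subgraphs of $G$. Put $f_0=0$ and $f_{j+1}=f_j+2^j(K+1)+K$. We claim that every connected subgraph $H$ with $\bd(H)>f_j$ contains a tree with at least $2^j$ constraints in which all variables have degree at most $2j$.

For $j=0$ take a single constraint. Now let $\bd(H)>f_{j+1}$. By induction, $H$ contains such a tree $T$ for the index $j$. Choose a set $\WW$ of $2^j$ of its constraints, and prune $T$ until all leaves lie in $\WW$. Then fewer than $2^j$ vertices of $T$ have degree three or more. Let $\XX$ consist of the variables among these, together with the sets that Proposition~\ref{prop:Isolate} provides in $H$ for all $w\in\WW$. Then $|\XX|\le2^j(K+1)$.

By Proposition~\ref{prop:Basic}, some component $H'$ of $H-\XX$ has $\bd(H')>f_j+K$. It has more than $K$ constraints, so it is disjoint from $\WW$. By induction it contains a tree $T'$ for the index $j$. Every variable common to $T$ and $T'$ has degree at most two in $T$. If the two trees are disjoint, join them by a shortest path in $H$. In both cases we obtain a connected subgraph with at least $2^{j+1}$ constraints in which all variables have degree at most $2j+2$. A spanning tree proves the claim.

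Suppose now that $\bd(G)>f_j$. Take the tree of the claim and prune it until all leaves are constraints. Its constraints have degree less than $n$, as the star is excluded. Each of its paths has at most $n$ constraints, as the chain is excluded. A path consisting of variables has fewer than $n$ vertices of degree at least three, since from each such vertex a branch leads to a constraint, and the comb is excluded. Suppress the variables of degree two. We obtain a tree with degrees at most $2j+n$ in which every path has at most $2n^2$ vertices. Hence
\begin{align*}
2^j\le(2j+n)^{2n^2}.
\end{align*}
This fails for some $j$ that depends only on $n$, and then $\bd(G)\le f_j$.
\end{proof}

\subsection{Patterns of large width}

A \emph{model} of a grid in a graph assigns disjoint connected vertex sets, called branch sets, to the vertices of the grid, such that the sets of adjacent grid vertices are joined by an edge. We use the rooted grid theorem of Marx, Seymour and Wollan~\cite{MSW} in the form given by Hodor, La, Micek and Rambaud~\cite{HLMR}.

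\begin{thm}[\cite{HLMR,MSW}]\label{thm:Grid}
There is a function $g$ such that for every graph $G$, every vertex set $\CC$ and every $n$, one of the following holds.
\begin{enumerate}
\item $G$ has a model of the $n\times n$ grid in which every branch set of the first row meets $\CC$.
\item Some induced subgraph $G'$ containing $\CC$ has a tree decomposition with bags of size at most $g(n)$, such that for every component $H$ of $G-G'$ the set $N(H)$ lies in a bag.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:Width}
If the star, the thick chain and the rooted grid of order $n$ are not minors of $G$, then $\bw(G)$ is bounded by a function of $n$.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:Grid} with $2n+1$ in place of $n$. In the first alternative, keep $n$ columns, and in each of them unite the branch sets of rows $2i$ and $2i+1$ for $i\in\irg1n$. Every united set contains an edge, so it contracts to a variable. Every branch set of the first row contains a path from a neighbor of the variable below it to a constraint, which yields a pendant constraint. This produces the rooted grid of order $n$. Hence the second alternative holds.

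Let $K$ be as in Proposition~\ref{prop:Isolate} and put $a=Kg(2n+1)$, where we assume $g\ge1$. We claim that for every vertex set $\YY$ there is a set $\XX$ of at most $a$ variables such that
\begin{align}\label{eqn:Balanced}
\text{each component of $G-\XX$ has at most $K$ constraints or at most $|\YY|/2$ vertices of $\YY$.}
\end{align}
Extend the tree decomposition to $G$ by attaching a new bag $H\cup N(H)$ for every component $H$ of $G-G'$. Every tree decomposition has a bag $\BB$ such that each component of $G-\BB$ contains at most half of $\YY$~\cite{RS}. If $\BB=H\cup N(H)$ is a new bag, replace it by $N(H)$. This adds only the component $H$, which has no constraints. Now $|\BB|\le g(2n+1)$. Let $\XX$ consist of the variables in $\BB$ and the sets from Proposition~\ref{prop:Isolate} for the constraints in $\BB$. A component of $G-\XX$ either contains a constraint of $\BB$, and then has at most $K$ constraints, or lies in a component of $G-\BB$. This proves~\eqref{eqn:Balanced}.

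We build a decomposition from the top down, beginning with the components of $G$. Let $H$ be a node with $|N(H)|\le4a$. If it has at most $K$ constraints, make it terminal. Otherwise take $\XX$ from~\eqref{eqn:Balanced} for $\YY=N(H)$, and add one variable of $H$ to $\XX$ if it contains none. Designate the variables of $\XX\cap H$ one after another. All nodes created in this way have at most $5a$ neighbors. Each component $H'$ of $H-\XX$ lies in a component $H''$ of $G-\XX$, and $N(H')\subseteq\XX\cup(\YY\cap H'')$. So either $H'$ has at most $K$ constraints and becomes terminal, or $|N(H')|\le a+1+2a\le4a$ and we continue with $H'$. The resulting width is at most $5a$.
\end{proof}

\section{The classification}

\begin{thm}\label{thm:Main}
Fix $p\ge2$ and a minor-closed class of patterns. Consider the problems~\eqref{eqn:QCQP} that satisfy Assumption~\ref{asm:R} and conform to a given pattern of the class. Unless $\mathrm P=\mathrm{NP}$, the following statements hold.
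\begin{enumerate}
\item They can be solved in polynomial time if and only if the class has bounded Benders depth.
\item They have an approximation scheme if and only if the class has bounded Benders width.
\end{enumerate}
\end{thm}
\begin{proof}
Sufficiency is Theorem~\ref{thm:Algorithm}, and needs no complexity assumption.

Suppose that the depth is unbounded. By Theorem~\ref{thm:Depth}, the class contains all stars, all chains or all combs. We reduce from the NP-complete partition problem~\cite{GJ}: given positive integers $a_1,\dots,a_n$, is there $\bm\sigma\in\{\pm1\}^n$ with $\sum_ia_i\sigma_i=0$?
\begin{itemize}
\item On the star, use the constraints $y_i^2=1$ and $\sum_ia_iy_i=0$.
\item On the chain, use $y_1=0$, then $y_{i+1}^2=(y_i+a_i)^2$ for $i<n$, and $y_n+a_n=0$. The constraints before the last one allow $y_n+a_n$ to be precisely the sums $\sum_ia_i\sigma_i$ with $\sigma_n=1$.
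\item On the comb, let $v_i$ carry $(y_i,s_i)$, except that $s_0=s_n=0$ are constants. Minimize $\sum_{i=1}^n(s_i-s_{i-1}-a_iy_i)^2$ subject to $y_i^2=1$. The optimal value is $\min_{\bm\sigma}(\sum_ia_i\sigma_i)^2/n$.
\end{itemize}
Assumption~\ref{asm:R} holds with $R=3n\sum_ia_i$. In the first two cases, feasibility decides the partition problem. In the third case, tolerance $1/(2n)$ does.

Suppose next that the width is unbounded. By Theorem~\ref{thm:Width}, the class contains all stars, all thick chains or all rooted grids. One-in-three satisfiability without negations is NP-complete~\cite{GJ}. After padding with zeros, it asks whether $\Ab\bm\sigma=\bb$ has a solution $\bm\sigma\in\{\pm1\}^n$, where $\Ab\in\{0,1\}^{n\times n}$ and $\bb\in\{-1,0\}^n$.
\begin{itemize}
\item On the star, use the objective zero and the constraints $y_j^2=1$ and $\|\Ab\y-\bb\|^2\le0$.
\item On the thick chain, let the $i$-th group of variables form $\y^i\in\R^n$, and put $g_i=(y^i_i)^2-1$. Minimize $\sum_ig_i$ subject to
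\begin{align*}
\|\y^1\|^2+\|\Ab\y^1-\bb\|^2\le n,\qquad n^2\|\y^{i+1}-\y^i\|^2\le g_i\ \text{ for }i<n,\qquad0\le g_n.
\end{align*}
Feasible points satisfy $\|\y^{i+1}\|\le(1+1/n)\|\y^i\|$, so their norm is at most $3n$.
\item On the rooted grid, let the vertex $(i,j)$ carry $(y_{ij},s_{ij})$, and put $s_{i0}=0$. Subject to $y_{1j}^2=1$, minimize
\begin{align*}
\sum_{i\ge2,\,j}(y_{ij}-y_{i-1,j})^2+\sum_{i,j}(s_{ij}-s_{i,j-1}-A_{ij}y_{ij})^2+\sum_i(s_{in}-b_i)^2.
\end{align*}
Setting all $y_{ij}=1$ allows a polynomially bounded value, and the corresponding feasible sublevel set is polynomially bounded.
\end{itemize}
In all three cases $M$ and $R$ are polynomial in $n$, and a solution $\bm\sigma$ gives a feasible point of value zero.

Conversely, consider a point whose objective value and violations are at most $\eps$. On the thick chain this implies $-\eps\le g_i\le n\eps$, and hence $\|\y^i-\y^1\|\le\sqrt{(n+1)\eps}$. On the grid, each square in the objective is at most $\eps$. Let $\y$ denote the vector of the star, the vector $\y^1$, or the first row $(y_{1j})_j$, respectively. In each case $\y$ is within $n^{O(1)}\eps^{1/2}$ of a sign vector $\bm\sigma$, and $\|\Ab\y-\bb\|\le n^{O(1)}\eps^{1/4}$. For a suitable $\eps=n^{-O(1)}$, the integer vector $\Ab\bm\sigma-\bb$ must vanish. An approximation scheme would therefore decide the satisfiability problem in polynomial time.
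\end{proof}

\begin{rem}
The hypothesis $p\ge2$ is used only for the comb and the rooted grid. For the comb it is not a mere technicality, since scalar box-constrained quadratic programs on forests have unbounded depth and are solvable in polynomial time~\cite{DK}. The algorithms work for every fixed $p\ge1$.
\end{rem}

\begin{exmp}
Consider~\eqref{eqn:TwoStage} with $p=1$, and let $k\ge1$. Suppose that each block has at most $k$ variables or at most $k$ constraints. Designate the entries of $\x$, and then the variables of the small blocks. This gives depth at most $n_x+k$. So for fixed $n_x$ and $k$, the problem is solvable in polynomial time for any number of blocks. For instance, the blocks may be dense two-trust-region problems of arbitrary dimension, whose centers and linear terms depend affinely on $\x$ and which are infeasible for some $\x$.

The same holds on a scenario tree with a fixed number of stages and arbitrary branching, if the decisions before the last stage have fixed dimension. If the number of stages grows and each decision interacts only with its predecessor, then the width stays bounded but long chains appear. Then an approximation scheme exists, while solving is NP-hard. Finally, a constraint that joins all blocks creates large stars. This happens in the test model of~\cite{GB}, so the pattern of that model alone admits neither guarantee.
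\end{exmp}

\section*{Conclusion and future research}

Rational underestimators make nested Benders decomposition a polynomial-time method for nonconvex QCQPs of bounded depth. Within minor-closed classes of patterns and for $p\ge2$, no other kind of sparsity gives polynomial time, and the corresponding statement holds for width and approximation schemes. The degrees of our polynomial bounds grow quickly with the depth, and we make no claim of practical efficiency. It would be useful to generate the pieces of a rational model on demand, as is done with Benders cuts. The classification for $p=1$ also remains open. It would have to combine Theorem~\ref{thm:Algorithm} with the algorithm for forests in~\cite{DK}.

\end{document}
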